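# A Short Analysis of Ordinal Peer Grading

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a large online course, the students can grade each other by ranking small bundles of $k$ papers. Lin and Lu (2018) proved that when the bundles come from $k$ independent random partitions, the Borda count misorders an expected fraction $O(1/k)$ of the pairs of papers. We give a simpler proof for the same mechanism, with the explicit bound $2/\sqrt{k(k-1)}$. It consists of a counting argument and a variance bound for the score of a single paper, and it needs no tail inequality. The same argument covers the earlier mechanism of Caragiannis, Krimpas and Voudouris.

**Keywords:** Ordinal peer grading; Borda count; Kendall tau distance

## 1. Introduction

An online course can enroll far more students than its staff can grade. In *ordinal peer grading*, the students do this work themselves: each one puts a few papers in order, and the short lists are merged into a ranking of the whole class (Raman and Joachims, 2014; Caragiannis et al., 2015). Since most pairs of papers are never compared directly, it is natural to ask how accurate the merged ranking can be.

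Caragiannis et al. (2015) studied this question for $n$ students who each rank a bundle of $k$ papers without mistakes. They place the papers at random on a fixed $k$-regular bipartite graph and merge the lists by the Borda count. When the graph has girth at least 6, the expected fraction of misordered pairs is $O(1/k)$. Their proof applies Azuma's inequality to a Doob martingale for the score difference of two papers. A later framework of Caragiannis et al. (2016) handles more general graders and rules, but assumes infinitely many students.

Lin and Lu (2018, Theorem 2) obtained the same rate for finite $n$ by forming the bundles from independent random partitions. Theirs is the simplest previous proof of such a guarantee that we know. It also follows the score difference of two papers. It bounds the variance of this difference in two cases, according to whether the papers share a bundle, then applies Bernstein's inequality, and finally sums the tail bounds over all pairs by means of a Gaussian integral.

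Our main contribution is a proof of their theorem without any of these three steps. We read the rescaled score of a paper as an estimate of its rank. Two papers can be misordered only if one of the two estimates reaches the midpoint of their true ranks, and an estimate with error $e$ reaches at most $2|e|$ such midpoints. It is therefore enough to look at one paper at a time. A paper is compared with $k(k-1)$ randomly drawn papers, so its expected error is $O(n/k)$, and the theorem follows. The complete proof is in Section 2. The results of Lin and Lu on dueling bandits are separate from this theorem, and we do not treat them.

The reduction from misordered pairs to individual errors has a history in ranking from pairwise comparisons. Diaconis and Graham (1977) showed that the number of inversions of a permutation is at most its total displacement. Coppersmith et al. (2006) analyzed ranking by number of wins by combining this with the fact that sorting produces the permutation nearest to the scores in $\ell_1$ distance. Our Lemma 3 also follows from these two facts, so we do not claim the inequality as new, but the midpoint argument proves it without either of them. Closest to our approach is the work of Pananjady et al. (2017), who bound the expected number of inversions when items are placed at random on a comparison graph and sorted by their fractions of wins. In their model each pair is compared at most once, whereas random partitions can bring a pair together repeatedly. Our proof uses none of these results.

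Since the proof never considers the joint distribution of two scores, it also avoids the dependencies that led Caragiannis et al. (2015) to martingales. In Section 3, which is not needed for the main theorem, we recover their bounds with smaller constants and treat class sizes not divisible by $k$.

## 2. Peer Grading

We begin with the setting of Lin and Lu (2018). Each of $n$ students submits one paper. We name the papers $1,\ldots,n$ by their unknown true ranks, with paper 1 the best. A grading assignment must meet three requirements:

- every student receives $k$ papers,
- every paper goes to $k$ students, and
- nobody receives her own paper.

Graders are *perfect*, meaning that they order their papers by true rank. The *error* of a mechanism is the expected fraction of the $\binom n2$ pairs that its output places in the wrong order. As in their paper, $k$ divides $n$ and $k^2<n$. We take $k\ge2$, since for $k=1$ the error is trivially at most $1/k$.

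Their mechanism has $k$ rounds, each consisting of four steps:

1. Appoint as graders $n/k$ students who have not yet served.
2. Independently of the other rounds, draw a uniformly random partition of the papers into $n/k$ *bundles* of size $k$.
3. Hand out the bundles, one per grader, so that no grader holds her own paper.
4. Have each bundle ranked, and give every paper one point for each paper ranked below it in its bundle.

Let $T(r)$ be the total number of points of paper $r$. The output lists the papers in decreasing order of $T$, with ties broken in any way. For completeness, we check in Subsection 2.1 that the mechanism is well defined.

**Lemma 1** *Step 3 can be carried out efficiently for every partition and every choice of graders.*

As the graders are perfect, the choice made in Step 3 has no effect on the scores. We can now state the theorem of Lin and Lu, with an explicit constant.

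**Theorem 2** *Under any rule for breaking ties, the error of the mechanism is at most*
$$\frac{2}{\sqrt{k(k-1)}}\le\frac3k .$$

The proof rests on two lemmas. The first is deterministic and is proved in Subsection 2.2.

**Lemma 3** *For any real numbers $x_1,\ldots,x_n$, the number of pairs $r<q$ with $x_r\ge x_q$ is at most $2\sum_{r=1}^n|x_r-r|$.*

To apply it, we put the scores on the scale of the ranks. Let $m=k(k-1)$, the number of comparisons in which a paper takes part, and define the *estimated rank* of paper $r$ as
$$R(r)=n-\frac{n-1}{m}\,T(r).$$
The second lemma, proved in Subsection 2.3, bounds the error of this estimate.

**Lemma 4** *For every paper $r$, we have $\mathrm E\,|R(r)-r|\le\dfrac{n-1}{2\sqrt m}$.*

Now if the output misorders a pair $r<q$, then $T(r)\le T(q)$, and hence $R(r)\ge R(q)$. By Lemmas 3 and 4, the expected number of misordered pairs is at most
$$2\sum_{r=1}^n\mathrm E\,|R(r)-r|\;\le\;\frac{n(n-1)}{\sqrt m}\;=\;\binom n2\cdot\frac{2}{\sqrt m}.\tag{1}$$
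This establishes Theorem 2.

### 2.1. Proof of Lemma 1

We use an exchange argument, as Lin and Lu do. Start from any one-to-one assignment, and suppose that a grader $g$ holds the bundle $B$ containing her own paper. There are $n/k>k$ graders, so the paper of some grader $h$ lies outside $B$. After $g$ and $h$ exchange bundles, neither holds her own paper, and nobody else is affected. Thus at most $n/k$ exchanges remove all conflicts.

### 2.2. Proof of Lemma 3

If $r<q$ and $x_r\ge x_q$, then
$$x_r\ge\frac{r+q}{2}\qquad\text{or}\qquad x_q\le\frac{r+q}{2}.$$
Charge the pair to $r$ if the first inequality holds, and to $q$ otherwise. Whenever a pair $\{i,j\}$ is charged to $i$, the integer $j$ lies on the same side of $i$ as $x_i$, and $1\le|j-i|\le2|x_i-i|$. So at most $2|x_i-i|$ pairs are charged to $i$, and summing over $i$ gives the lemma.

### 2.3. Proof of Lemma 4

In each round, the $k-1$ other papers in the bundle of $r$, listed in random order, are uniform draws without replacement from the $n-1$ papers other than $r$. Over all rounds there are $m$ draws. Let $V_i$ be the indicator that the $i$-th of them is worse than $r$. Then
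$$T(r)=\sum_{i=1}^m V_i,\qquad \mathrm E[V_i]=p:=\frac{n-r}{n-1}.$$
Indicators from different rounds are independent, while two distinct indicators from the same round satisfy
$$\mathrm E[V_iV_j]=p\cdot\frac{n-r-1}{n-2}\le p^2.\tag{2}$$
No two of them have positive covariance, and so $\mathrm{Var}[T(r)]\le mp(1-p)\le m/4$. Since $R(r)-r=\frac{n-1}{m}\,(mp-T(r))$ and $mp=\mathrm E[T(r)]$, the Cauchy–Schwarz inequality gives
$$\mathrm E\,|R(r)-r|\le\frac{n-1}{m}\sqrt{\mathrm{Var}[T(r)]},\tag{3}$$
which is at most $(n-1)/(2\sqrt m)$.

## 3. General Bundle Graphs

The argument above uses only the mean and the variance of each score, so it applies to other ways of forming the bundles. In this section, $n$ and $k$ are any integers with $2\le k<n$, and again $m=k(k-1)$.

Following Caragiannis et al. (2015), a *bundle graph* is a $k$-regular bipartite graph with $n$ paper nodes and $n$ bundle nodes. The papers are placed on the paper nodes by a uniformly random bijection, and each bundle consists of the papers adjacent to it. They observe that the bundles can always be handed out. Indeed, each student may grade $n-k$ bundles, each bundle may go to $n-k$ students, and by Hall's theorem every regular bipartite graph of positive degree has a perfect matching. The scores and the output are defined as before.

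We allow the graph itself to be random, independently of the placement. For distinct paper nodes $u$ and $v$, let $\lambda_{uv}$ be the number of bundles containing both, so that $\sum_{v\ne u}\lambda_{uv}=m$.

**Theorem 5** *If $\mathrm E\big[\sum_{v\ne u}\lambda_{uv}^2\big]\le L$ for every paper node $u$, then the error is at most $2\sqrt L/m$.*

To see this, fix a paper $r$, and condition on the graph and on the node $u$ that holds $r$. Then $T(r)=\sum_{v\ne u}\lambda_{uv}V_v$, where $V_v$ indicates that the paper at $v$ is worse than $r$. These indicators again come from draws without replacement, so they have mean $p$ and satisfy (2). Hence $T(r)$ has conditional mean $mp$ and conditional variance at most $\frac14\sum_{v\ne u}\lambda_{uv}^2$. The conditional mean is constant, so averaging gives $\mathrm E[T(r)]=mp$ and $\mathrm{Var}[T(r)]\le L/4$. By (3), the left side of (1) is at most $n(n-1)\sqrt L/m$, which proves Theorem 5.

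We always have $\lambda_{uv}\le k$, so we may take $L=km$. If the girth is at least 6, then $\lambda_{uv}\le1$, and we may take $L=m$. This gives both parts of Theorem 2 of Caragiannis et al. (2015).

**Corollary 6** *The error is at most $2/\sqrt{k-1}$ for every bundle graph, and at most $2/\sqrt{k(k-1)}$ for every bundle graph of girth at least 6.*

For comparison, the arXiv version of their paper obtains $48\sqrt{2\pi}/\sqrt k$ and $16\sqrt{3\pi}/k$, respectively, assuming $k\ge3$ and $n\ge3k(k-1)+2$. Up to the constant, the bound for girth at least 6 also follows from Theorem 2 of Pananjady et al. (2017), since no pair is then compared twice.

Finally, Lin and Lu remark that their result extends to the case in which $k$ does not divide $n$, without specifying a mechanism. Here is one way to do this when $k^2<n$. Let $s$ be the remainder of $n$ modulo $k$. Fix $s$ disjoint ordered sets of $k$ paper nodes, and make each of them a bundle. In round $t=1,\ldots,k$, leave out the $t$-th node of each fixed set, and partition the other $n-s$ nodes into bundles of size $k$, uniformly and independently of the other rounds. This produces $n$ bundles with every node in exactly $k$ of them, so it defines a random bundle graph. For $s=0$, the bundles have the same distribution as in Section 2.

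**Corollary 7** *For all $k\ge2$ and $n>k^2$, this mechanism has error at most $4/k$.*

### 3.1. Proof of Corollary 7

Let $B_1,\ldots,B_k$ be the bundles containing a node $u$, each with $u$ removed. Then
$$\sum_{v\ne u}\lambda_{uv}^2=m+\sum_{i\ne j}|B_i\cap B_j|,$$
where the last sum has $m$ terms. At most one of these bundles is a fixed set. So in each term, one of the two bundles, say $B_j$, comes from a random partition independent of $B_i$. As $n-s\ge k^2$, each of the $k-1$ nodes of $B_i$ belongs to $B_j$ with probability at most
$$\frac{k-1}{n-s-1}\le\frac1{k+1}.$$
Every term therefore has expectation at most 1. Theorem 5 with $L=2m$ bounds the error by $2\sqrt{2/m}\le4/k$.
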